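\documentclass[10pt]{article}

\usepackage{amsthm}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}[thm]{Remark}
\newtheorem{definition}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Z}{\mathbb{Z}}
\DeclareMathOperator{\mr}{mr}
\DeclareMathOperator{\df}{def}
\DeclareMathOperator{\Gr}{Gr}
\DeclareMathOperator{\CH}{CH}

\title{Limits of Field Operations for\\ Low-rank Completion of Generic Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\begin{abstract}
We ask how much rank is lost when a matrix is completed exactly using only addition, subtraction, multiplication and division, as in methods designed to work over every field. We treat $n\times n$ matrices whose known entries are generic and whose unknown entries fall into small connected groups. If the diagonal is unknown, the minimum rank over the algebraic closure is $n-\lfloor\sqrt n\rfloor$, but field operations cannot go below $n-\log_2(n+1)$. If diagonal blocks of size $k$ are unknown, the rank can be lowered by $\Theta(\sqrt{nk})$ over the algebraic closure and by only $O(k\log^2 n)$ with field operations, while trimming already lowers it by $k$. For suitable patterns the loss is $\Omega(n/\log n)$. The bounds hold in every characteristic and for any finite running time. Up to constants, they survive the use of roots of bounded degree. The proof expresses the greatest common divisor of the degrees of all low-rank completions by Littlewood--Richardson coefficients, and shows that these vanish modulo a prime.
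\end{abstract}

\section{Introduction}

Suppose that some entries of a matrix are unknown and are to be filled in so that the rank is as small as possible. The best known approaches minimize a norm or compute singular values \cite{CR}, and so are tied to the real or complex numbers. Ma and Cheng \cite{MC} proposed to decompose the matrix and to trim away columns that can be written as combinations of others. Their method uses nothing but field operations, so it runs over any field. They proved that it reaches the minimum rank when the known positions of the columns are nested, and they offered it as an approximation in general.

This raises a question about all such methods. If running time is no object, how close to the minimum rank can one come with field operations alone?

For specially chosen entries the minimum rank depends on the field, because rank three completion encodes arbitrary polynomial equations \cite{Sh}. Much less is known for generic entries. Over $\mathbb C$, almost all matrices with a given pattern have the same minimum rank, called the generic completion rank \cite{KTT,BBS}. Bernstein, Blekherman and Sinn \cite{BBS} showed that a $4\times4$ matrix with unknown diagonal has generic completion rank $2$ but needs real rank $3$ on an open set. Hence a real rational formula must lose one unit of rank there. They found unbounded gaps between real and complex ranks when the completion is required to be symmetric, and asked for unbounded gaps in the ordinary problem; see also \cite{DK}. We know of no earlier proof that rational formulas lose an unbounded amount in the ordinary problem with generic entries. The difficulty is that, above the optimal rank, the completions form a variety of large dimension. One has to exclude every rational point of it, however complicated.

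In this paper, we show that the loss can be nearly linear in the size of the matrix. Our results concern $n\times n$ matrices with generic known entries. We call a connected group of unknown entries a \emph{hole}. The main result, Theorem \ref{thm:main}, implies that if every hole meets at most $\ell$ rows and columns, then field operations lower the rank by at most $O(\ell\log\ell\log n)$, no matter how many holes there are. The amount by which the rank can be brought below $n$ compares as follows.
\begin{center}
\begin{tabular}{l|l|l}
unknown entries & algebraic closure & field operations\\ \hline
the diagonal & $\lfloor\sqrt n\rfloor$ & at most $\log_2(n+1)$\\
$n/k$ diagonal $k\times k$ blocks & $\Theta(\sqrt{nk})$ & between $k$ and $O(k\log^2n)$\\
random, density $\theta/n$, $0<\theta<1$ & $\Theta(\sqrt n)$ & $O(\log^2n\log\log n)$
\end{tabular}
\end{center}
The last line holds with high probability. The value $k$ in the second line is reached by trimming, so on these patterns no method built from field operations improves on trimming by more than a factor $O(\log^2 n)$. A suitable block size gives a loss of $\Omega(n/\log n)$, which is within a logarithm of the largest conceivable loss. Square roots, or roots of any bounded degree, change only the constants. To lower the rank by $\Omega(\sqrt n)$ with an unknown diagonal, an exact algorithm has to solve a polynomial equation of degree $\Omega(n)$.

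The results are about exact completion in finitely many steps. They do not restrict iterations that merely converge, nor the recovery of a matrix whose known entries are special. We do not obtain a loss of $\Omega(n)$, and we do not settle the question of \cite{BBS} about real ranks.

The proof shows that every field over which a low-rank completion exists has degree divisible by a given prime. Several of its ingredients come from elsewhere. Replacing an unknown block by a point of a Grassmannian goes back to work on pole placement \cite{BB}. Reading degrees of points off the Chow ring of an incidence variety is a standard device. For the unknown diagonal, the divisibility we need also follows from Macdonald's description of the characters of $S_n$ of degree prime to $p$ \cite{Mac71}. The idea of merging $p$ equal parts into one long ribbon is used for character values in \cite{PS}. To make it work for Littlewood--Richardson coefficients we use generators adapted to $p$, in the spirit of the Witt vector splitting in \cite{Hu}.

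Section \ref{sect:mr} sets up the notation and gives the completions against which our bounds are measured. Section \ref{sect:deg} computes the degrees of completions, and Section \ref{sect:durfee} proves the divisibility. Section \ref{sect:main} combines the two and draws the consequences.

\section{Minimum Rank over Extension Fields}
\label{sect:mr}

Throughout, $\F$ is an arbitrary field and $M$ is an incomplete $n\times n$ matrix with at least one known and at least one unknown entry. We assume that $M$ is \emph{generic}, that is, its known entries are algebraically independent over $\F$. Let $K$ be the field that they generate over $\F$, and let $\bar K$ be its algebraic closure. Note that $K$ is infinite.

For a field $L\supseteq K$, let $\mr_L M$ be the least rank of a completion of $M$ with entries in $L$. We define the \emph{deficiency}
\begin{equation}
\df_L M=n-\mr_L M .
\end{equation}
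Thus $\mr_KM$ is the least rank given by rational formulas in the known entries, and $\mr_{\bar K}M$ is the generic completion rank.

\subsection{Holes}

\begin{definition}
Form the bipartite graph on the rows and columns of $M$ whose edges are the unknown entries. A \emph{hole} is a connected component with at least one edge. We denote the row and column sets of the holes by $I_t$ and $J_t$, for $1\le t\le m$. A hole is \emph{full} if every entry of $I_t\times J_t$ is unknown.
\end{definition}

Holes are to the unknown entries what the clusters of \cite{MC} are to the known ones. The sets $I_t$ are disjoint, and so are the sets $J_t$. We put
\begin{equation}
\ell=\max_t\,(|I_t|+|J_t|),\qquad u=\sum_t|I_t|\,|J_t| .
\label{eq:lu}
\end{equation}

\subsection{Two Ways to Lower the Rank}

\begin{lem}
\label{lem:trim}
If some $k\times k$ submatrix of $M$ is entirely unknown, then $\df_KM\ge k$.
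\end{lem}

\begin{proof}
Since $M$ is generic and $K$ is infinite, we can fill the other unknown entries so that the complementary $(n-k)\times(n-k)$ submatrix $B$ is invertible. After interchanging rows and columns we have
$\left(\begin{smallmatrix} ?&R\\ C&B\end{smallmatrix}\right)$.
Filling in $RB^{-1}C$ gives rank $n-k$. This is the trimming step of \cite{MC}, applied to the first $k$ columns.
\end{proof}

Over $\bar K$, different holes can work together.

\begin{lem}
\label{lem:closure}
If $M$ has $t^2$ entirely unknown $k\times k$ submatrices, no two of which share a row or a column, then $\df_{\bar K}M\ge tk$. For every $M$, the number $(\df_{\bar K}M)^2$ is at most the number of unknown entries.
\end{lem}

\begin{proof}
We have $\df_{\bar K}M\ge c$ iff the variety of matrices of rank at most $n-c$ projects dominantly onto the space of known entries. This variety has dimension $n^2-c^2$, which gives the second claim.

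Now let $c=tk$, and index the given submatrices by pairs $(\alpha,\beta)\in\{1,\dots,t\}^2$. Define $n\times c$ matrices $R$ and $C$, each with $t$ block columns of width $k$, as follows. On the row indices of submatrix $(\alpha,\beta)$, the matrix $R$ has an identity block in block column $\alpha$. On the column indices of that submatrix, $C$ has an identity block in block column $\beta$. All other entries are zero. Both matrices have rank $c$, so there is a matrix $N$ of rank $n-c$ with $R^TN=0$ and $NC=0$.

The variety is smooth at $N$, with tangent space $\{B: R^TBC=0\}$. If $D$ is supported on the given submatrices, then the $(\alpha,\beta)$ block of $R^TDC$ is the part of $D$ in submatrix $(\alpha,\beta)$. Hence every matrix is the sum of a tangent vector and such a $D$. So the projection onto the known entries has surjective differential at $N$, and it is dominant.
\end{proof}

\section{Degrees of Completions}
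\label{sect:deg}

We write $s_\lambda$ for the Schur function of a partition $\lambda$, and $h_j$ for the complete symmetric function of degree $j$ \cite{Mac}. The Littlewood--Richardson coefficients are defined by
\[
s_{\mu^1}\cdots s_{\mu^m}=\sum_\lambda c^\lambda_{\mu^1\cdots\mu^m}\,s_\lambda .
\]

\begin{definition}
\label{def:gcd}
Let $1\le c\le n$. We define $\delta_c$ as the greatest common divisor of the degrees $[L:K]$ of all finite extensions with $\df_LM\ge c$. We define $\gamma_c$ as the greatest common divisor of all $c^\lambda_{\mu^1\cdots\mu^m}$ such that
\begin{itemize}
\item $\lambda$ has exactly $c$ parts, each at least $c$;
\item $\mu^t$ has at most $|J_t|$ parts, each at most $|I_t|$, for every $t$.
\end{itemize}
The $\mu^t$ may be empty. The greatest common divisor of the empty set is $0$.
\end{definition}

E.g., let the diagonal be unknown. Then each $s_{\mu^t}$ is $1$ or $h_1$, and the coefficients are the numbers $f^\lambda$ of standard tableaux of shape $\lambda$, with $|\lambda|\le n$. For $n=4$ we get $\gamma_2=f^{(2,2)}=2$, in agreement with the quadratic equation found in \cite{BBS}. For $n=9$ we get $\gamma_3=42$.

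\subsection{Facts about Grassmann Bundles}

For a vector bundle $V$, let $s_\lambda(V)$ be $s_\lambda$ evaluated at the Chern roots of $V$. We write $(a^c)$ for the partition with $c$ parts equal to $a$. The following facts hold over any field.

\begin{itemize}
\item[(F1)] Let $S$ be a vector bundle of rank $n$ on a smooth variety $Y$. Let $\pi:\Gr(c,S)\to Y$ be the bundle of $c$-dimensional subspaces, with tautological subbundle $W$. Then the Chow ring $\CH(\Gr(c,S))$ is spanned over $\CH(Y)$ by the classes $s_\nu(W^*)$, where $\nu$ has at most $c$ parts \cite[Chapter 14]{Fu}. For $\lambda$ with at most $c$ parts we have \cite{JLP}
\[
\pi_*\,s_{\lambda+((n-c)^c)}(W^*)=s_\lambda(S^*).
\]
\item[(F2)] On $\Gr(a,\F^{a+b})$, the class $s_\mu(W^*)$ is a Schubert class if $\mu$ has at most $a$ parts, each at most $b$, and it is zero otherwise. On a product of Grassmannians, the products of Schubert classes form a basis of the Chow ring, and the intersection pairing is unimodular \cite[Chapter 14]{Fu}.
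\item[(F3)] The \emph{index} of a scheme of finite type over a field is the greatest common divisor of the degrees of its closed points. A regular scheme has the same index as any dense open subset of it \cite{GLL}.
\end{itemize}

\subsection{The Degree Formula}

\begin{thm}
\label{thm:degree}
The number $\gamma_c$ divides $\delta_c$. If all holes are full, then $\delta_c=\gamma_c$.
\end{thm}

\begin{proof}
We first replace the completions by a projective variety. Let $E=\F^n\oplus\F^n$, with the first summand indexed by columns and the second by rows. The graphs $\Gamma_A=\{(x,Ax)\}$ of $n\times n$ matrices form a dense open subset of $G=\Gr(n,E)$. So the generic point $\eta$ of $G$ is the graph of the matrix $A$ obtained by filling the unknown entries of $M$ with new indeterminates $z$. Its residue field is $K(z)$.

Let
\[
Y=\prod_{t=1}^m\Gr\big(|J_t|,\ \F^{J_t}\oplus\F^{I_t}\big),
\]
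and let $S_t$ be the tautological bundle of the $t$-th factor. Let $S_0$ be the trivial bundle spanned by the coordinate vectors of the columns that lie in no hole. Then $S=S_0\oplus S_1\oplus\dots\oplus S_m$ is a subbundle of $E$ of rank $n$. Over a dense open set $Y^\circ\subseteq Y$, the fibers of $S$ are exactly the graphs $\Gamma_D$ of the matrices $D$ supported on $\bigcup_t I_t\times J_t$. We have
\begin{equation}
\Gamma_A\cap\Gamma_D\cong\ker(A-D).
\label{eq:ker}
\end{equation}

Let $P=\Gr(c,S)$, with tautological bundle $W$, and let $\Gamma$ be the tautological bundle of $G$. Define
\[
X=\{W\subseteq\Gamma\}\subseteq P\times G,
\]
and let $q:X\to G$ be the projection. Over $P$, the variety $X$ is the Grassmann bundle $\Gr(n-c,E/W)$. Hence $X$ is smooth, projective and irreducible, of codimension $cn$ in $P\times G$. It is the zero scheme of the map $W\to E/\Gamma$, so
\begin{equation}
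[X]=c_{\rm top}\big(W^*\otimes(E/\Gamma)\big).
\label{eq:class}
\end{equation}

Next we show that the generic fiber $X_\eta$ has index $\gamma_c$. The closure $Z$ of a closed point of $X_\eta$ of degree $d$ has dimension $n^2$ and satisfies $q_*[Z]=d\,[G]$. Every other subvariety of $X$ of dimension $n^2$ is sent to zero. So the index of $X_\eta$ generates the group
\[
H=\{\text{coefficient of $[G]$ in }q_*\xi\ :\ \xi\in\CH(X)\}\subseteq\Z .
\]
By (F1), the ring $\CH(X)$ is generated over $\CH(P)$ by the Chern classes of $\Gamma/W$. These are polynomials in the Chern classes of $\Gamma$ and $W$. Therefore $\CH(X)$ is spanned by products $\alpha\beta$ of homogeneous classes $\alpha$ from $G$ and $\beta$ from $P$. If $\alpha$ has positive codimension, then $q_*(\alpha\beta)=\alpha\,q_*\beta$ contributes nothing to $H$. For the same reason, we may treat $E/\Gamma$ in \eqref{eq:class} as a trivial bundle of rank $n$. Thus
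\[
H=\Big\{\int_P\beta\cdot c_{\rm top}(W^*)^n\ :\ \beta\in\CH(P)\Big\}.
\]
By (F1), it is enough to take $\beta=\zeta\, s_\nu(W^*)$ with $\zeta\in\CH(Y)$. Since $W$ has rank $c$, we have $s_\nu(W^*)\,c_{\rm top}(W^*)^n=s_{\nu+(n^c)}(W^*)$. With $\lambda=\nu+(c^c)$, the formula in (F1) gives
\begin{align*}
\int_P\beta\cdot c_{\rm top}(W^*)^n&=\int_Y\zeta\, s_\lambda(S^*)\\
&=\sum_{\mu^1,\dots,\mu^m}c^\lambda_{\mu^1\cdots\mu^m}\int_Y\zeta\,s_{\mu^1}(S_1^*)\cdots s_{\mu^m}(S_m^*).
\end{align*}
The second line is the expansion of a Schur function in a union of sets of variables \cite[I.5]{Mac}; the Chern roots of $S_0$ are zero. As $\nu$ varies, $\lambda$ runs over the partitions in Definition \ref{def:gcd}. By (F2), each integral is an integer combination of the coefficients in that definition, and a suitable $\zeta$ picks out any one of them. Hence $H=\gamma_c\Z$.

Now let $\bar M$ be a completion of rank at most $n-c$ over a finite extension $L$ of $K$. The matrix $D=A-\bar M$ is supported on the holes. By \eqref{eq:ker}, a $c$-dimensional subspace of $\ker\bar M$ gives a point of $X_\eta$ with values in $L(z)$. Hence $\gamma_c$ divides $[L(z):K(z)]=[L:K]$. This proves the first claim.

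Finally, suppose that all holes are full. If $\gamma_c=0$, then $\delta_c=0$ by the first claim. Otherwise $X_\eta$ is nonempty, regular and irreducible, and its part over $Y^\circ$ is dense. By (F3), it suffices to show that $\delta_c$ divides the degree $d$ of each closed point in that part. Since the holes are full, such a point gives a completion $A-D$ of $M$, of rank at most $n-c$, over an extension of $K(z)$ of degree $d$. Spread this out to a scheme that is finite and flat of degree $d$ over a dense open subset of $z$-space, and that maps to the $K$-scheme of such completions. As $K$ is infinite, the open subset has a $K$-point. The fiber over it is a finite $K$-scheme of degree $d$, and each of its residue fields $L$ has $\df_LM\ge c$. So $d$ is a sum of multiples of $\delta_c$.
\end{proof}

\section{Durfee Squares modulo a Prime}
\label{sect:durfee}

\begin{definition}
The \emph{Durfee size} of a partition $\lambda$ is the side of the largest square in its diagram. It is at most the integer $d$ iff $\lambda_{d+1}\le d$. Let $\Lambda=\Z[h_1,h_2,\dots]$ be the ring of symmetric functions. For real $d\ge0$, let $\Lambda(d)$ be the span of the $s_\lambda$ of Durfee size at most $d$.
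\end{definition}

The partitions $\lambda$ in Definition \ref{def:gcd} have Durfee size $c$. Our aim is to show that a product of small Schur functions, reduced modulo $p$, contains no partition of large Durfee size. For $f\in\Lambda$ we write
\[
f^{[N]}=f(x_1^N,x_2^N,\dots).
\]
Comparing coefficients of monomials shows that, for a prime $p$,
\begin{equation}
f^{\,p^s}\equiv f^{[p^s]}\pmod{p\Lambda}.
\label{eq:frob}
\end{equation}

\begin{lem}
\label{lem:filt}
\begin{itemize}
\item[(a)] $\Lambda(d)\,\Lambda(e)\subseteq\Lambda(d+e)$.
\item[(b)] If $f$ has degree at most $b$, then $f\in\Lambda(\sqrt b)$.
\item[(c)] $h_b^{[N]}\in\Lambda(b)$ for every $N\ge1$.
\end{itemize}
\end{lem}

\begin{proof}
For (a) we may assume that $d$ and $e$ are integers. If $c^\lambda_{\mu\nu}\ne0$, then Weyl's inequalities $\lambda_{i+j-1}\le\mu_i+\nu_j$ hold \cite{Fu2}. In particular, $\mu_{d+1}\le d$ and $\nu_{e+1}\le e$ give $\lambda_{d+e+1}\le d+e$.

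Part (b) holds because a square of side $d$ has $d^2$ boxes.

For (c), let $\psi_j=\sum_ix_i^j$. This power sum is an alternating sum of Schur functions of hooks \cite[I.3]{Mac}, so it lies in $\Lambda(1)$. Now $h_b$ is a rational combination of products of at most $b$ power sums. So is $h_b^{[N]}$, because $\psi_j^{[N]}=\psi_{jN}$. By (a), its Schur expansion contains only partitions of Durfee size at most $b$.
\end{proof}

The bound in (c) does not depend on $N$. Together with \eqref{eq:frob}, it says that high powers are cheap modulo $p$. Using the $h_j$ themselves as generators would lose a factor of nearly $\ell$, so we choose better ones. Fix a prime $p$. Write each positive integer as $j=a_jb_j$, where $b_j$ is a power of $p$ and $p\nmid a_j$. Put
\begin{equation}
g_j=h_{b_j}^{[a_j]},\qquad \omega=\sum_{j=1}^{\ell-1}b_j .
\label{eq:omega}
\end{equation}
At most $\ell/p^i$ of the indices have $b_j=p^i$, and so
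\begin{equation}
\omega\le\ell\,(1+\log_p\ell).
\label{eq:omegabound}
\end{equation}

\begin{lem}
\label{lem:gen}
Modulo $p$, the elements $g_1,\dots,g_{\ell-1}$ generate the same ring as $h_1,\dots,h_{\ell-1}$.
\end{lem}

\begin{proof}
Work in $\Lambda\otimes\mathbb Q$ modulo products of two elements of positive degree. Newton's identities give $h_j\equiv\psi_j/j$. Hence $g_j\equiv\psi_j/b_j\equiv a_jh_j$. Since $g_j\in\Lambda$ is homogeneous of degree $j$, it follows that $g_j-a_jh_j\in\Z[h_1,\dots,h_{j-1}]$. The number $a_j$ is invertible modulo $p$, and the claim follows by induction.
\end{proof}

\begin{thm}
\label{thm:durfee}
Let $\ell\ge2$ and $u\ge1$. Let $f\in\Z[h_1,\dots,h_{\ell-1}]$ have degree at most $u$ as a symmetric function. Then $f\in\Lambda(B)+p\Lambda$, where
\begin{equation}
B=\min\Big\{(p-1)\,\omega\,(1+\log_pu),\ \ 2\,(p\,\omega\,u)^{1/3}\Big\}.
\label{eq:B}
\end{equation}
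\end{thm}

\begin{proof}
By Lemma \ref{lem:gen} and homogeneity, we may assume that $f=\prod_{j<\ell}g_j^{e_j}$ with $\sum_j je_j\le u$. Expand each $e_j$ in base $p$ and use \eqref{eq:frob}. Modulo $p$, this writes $f$ as a product of factors
\[
h_{b_j}^{[N]},\qquad N=a_jp^s,
\]
in which each pair $(j,s)$ occurs at most $p-1$ times. Such a factor has degree $b_jN$, and it lies in $\Lambda(b_j)$ by Lemma \ref{lem:filt}(c). Only exponents with $p^s\le u$ occur. So Lemma \ref{lem:filt}(a) gives the first bound.

For the second bound, let $T>0$. Call a factor \emph{long} if $N\ge T$, and \emph{short} otherwise. The degrees $b_jN$ add up to at most $u$. Hence the numbers $b_j$ of the long factors add up to at most $u/T$, and their product lies in $\Lambda(u/T)$. The total degree of the short factors is at most
\[
\sum_{j<\ell}b_j\,(p-1)\sum_{s:\ a_jp^s<T}a_jp^s\ \le\ p\,\omega\,T .
\]
By Lemma \ref{lem:filt}(b), their product lies in $\Lambda(\sqrt{p\omega T})$. For $T=u^{2/3}(p\omega)^{-1/3}$, both $u/T$ and $\sqrt{p\omega T}$ equal $(p\omega u)^{1/3}$. One more use of Lemma \ref{lem:filt}(a) finishes the proof.
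\end{proof}

\section{Completion by Field Operations}
\label{sect:main}

\begin{thm}
\label{thm:main}
Let $M$ be a generic incomplete $n\times n$ matrix over any field, with $\ell$ and $u$ as in \eqref{eq:lu}. Let $p$ be any prime, and let $\omega\le\ell(1+\log_p\ell)$ be as in \eqref{eq:omega}. If $L$ is a finite extension of $K$ whose degree is not divisible by $p$, then
\[
\df_LM\ \le\ \min\Big\{(p-1)\,\omega\,(1+\log_pu),\ \ 2\,(p\,\omega\,u)^{1/3}\Big\}.
\]
In particular, this holds for $L=K$ and $p=2$.
\end{thm}

\begin{proof}
Suppose that $c=\df_LM$ exceeds the number $B$ in \eqref{eq:B}. Take $\lambda,\mu^1,\dots,\mu^m$ as in Definition \ref{def:gcd}. The Jacobi--Trudi determinant $s_{\mu^t}=\det(h_{\mu^t_i-i+j})$ involves only $h$'s of index at most $|I_t|+|J_t|-1$. So $s_{\mu^1}\cdots s_{\mu^m}$ lies in $\Z[h_1,\dots,h_{\ell-1}]$, and its degree is at most $u$. Since $\lambda$ has Durfee size $c>B$, Theorem \ref{thm:durfee} shows that $p$ divides $c^\lambda_{\mu^1\cdots\mu^m}$. Hence $p$ divides $\gamma_c$. By Theorem \ref{thm:degree}, it divides $[L:K]$, a contradiction.
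\end{proof}

\subsection{Unknown Diagonal Blocks}

\begin{cor}
\label{cor:blocks}
Let the unknown entries of a generic $M$ form $n/k\ge2$ diagonal blocks of size $k\times k$. Then
\[
k\big\lfloor\sqrt{n/k}\big\rfloor\le\df_{\bar K}M\le\sqrt{nk},
\qquad
k\le\df_KM\le2k\log_2(4k)\log_2(2nk).
\]
\end{cor}

\begin{proof}
Use Lemmas \ref{lem:trim} and \ref{lem:closure}, and the first bound of Theorem \ref{thm:main} with $p=2$, $\ell=2k$ and $u=nk$.
\end{proof}

\begin{thm}
\label{thm:gap}
Fix a prime $p$, let $t=\lceil128\,p\log_2(4n)\rceil$, and suppose that $n\ge t^2$. There is an $n\times n$ pattern such that, over any field, the generic matrix $M$ with this pattern satisfies
\[
\mr_LM-\mr_{\bar K}M\ \ge\ \frac n{4t}\ =\ \Omega\Big(\frac n{p\log n}\Big)
\]
for $L=K$, and for every finite extension $L$ of $K$ of degree prime to $p$.
\end{thm}

\begin{proof}
Let $k=\lfloor n/t^2\rfloor\ge n/(2t^2)$. Let the unknown entries form $t^2$ diagonal blocks of size $k\times k$, and let all other entries be known. By Lemma \ref{lem:closure}, $\df_{\bar K}M\ge tk$. Here $u=t^2k^2$, and \eqref{eq:omegabound} gives
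\[
p\,\omega\le2pk\log_2(4n)\le tk/64 .
\]
The second bound of Theorem \ref{thm:main} now gives $\df_LM\le2(t^3k^3/64)^{1/3}=tk/2$. The difference is at least $tk/2\ge n/(4t)$.
\end{proof}

\subsection{Unknown Diagonal}

For the smallest holes we can say more. Part (b) below shows that the logarithm in Theorem \ref{thm:main} cannot be removed.

\begin{thm}
\label{thm:diag}
Let $n\ge2$, and let $M$ be generic with exactly its diagonal unknown, so that $\df_{\bar K}M=\lfloor\sqrt n\rfloor$.
\begin{itemize}
\item[(a)] If $[L:K]$ is odd, and in particular if $L=K$, then $\df_LM\le\log_2(n+1)$.
\item[(b)] If $c\ge1$ and $c\,2^{c+1}\le n$, then $\df_LM\ge c$ for some $L$ of odd degree. Hence the largest deficiency over extensions of odd degree is $\log_2n-O(\log\log n)$.
\item[(c)] If $L$ is finite over $K$ and $\df_LM\ge c$, where $c^3\ge16n$, then $[L:K]$ has a prime factor greater than $c^2/8$.
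\end{itemize}
\end{thm}

\begin{proof}
The products in Definition \ref{def:gcd} are the powers $h_1^N$ with $N\le n$.

For (a), note that such an $N$ has at most $\log_2(n+1)$ ones in base $2$. By \eqref{eq:frob} and Lemma \ref{lem:filt}, we get $h_1^N\in\Lambda(\log_2(n+1))+2\Lambda$. So $\gamma_c$ is even for $c>\log_2(n+1)$, and Theorem \ref{thm:degree} applies.

For (b), choose $a$ with $c\le2^a<2c$, and let $\lambda_i=2^{a+c-i}$ for $1\le i\le c$. Then $\lambda_c\ge c$, and $N=|\lambda|<c\,2^{c+1}\le n$. By the Jacobi--Trudi formula, the coefficient of $s_\lambda$ in $h_1^N$ is
\[
f^\lambda=\sum_{\sigma\in S_c}\operatorname{sgn}(\sigma)\,\frac{N!}{\prod_i(\lambda_i-i+\sigma(i))!}.
\]
A multinomial coefficient is odd iff its parts add in base $2$ without carries. Here all $c$ parts are positive and $N$ has exactly $c$ ones. So a term is odd iff its parts are a rearrangement of the $\lambda_i$. Distinct $\lambda_i$ differ by at least $c$, while $|\sigma(i)-i|<c$. Thus only the identity gives an odd term. Hence $\gamma_c$ is odd. All holes are full, so $\delta_c$ is odd by Theorem \ref{thm:degree}.

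For (c), Bertrand's postulate gives a prime $p$ with $c^2/8<p\le c^2/4$. Write $N=ap+b$ with $0\le b<p$. Then $h_1^N\equiv(h_1^{[p]})^a\,h_1^b$ modulo $p$, and the right side lies in $\Lambda(a+\sqrt b)$. We have $a<8n/c^2\le c/2$ and $\sqrt b<c/2$. So $p$ divides $\gamma_c$, and hence $[L:K]$.
\end{proof}

\subsection{Percolation and Holes}

Ma and Cheng studied how random known entries break up into clusters. The same effect for unknown entries brings random patterns within reach of Theorem \ref{thm:main}.

\begin{cor}
Fix $0<\theta<1$. Let each entry be unknown independently with probability $\theta/n$, and let the known entries be generic. With probability tending to $1$,
\[
\df_{\bar K}M=\Theta(\sqrt n)\qquad\text{and}\qquad\df_KM=O(\log^2n\,\log\log n).
\]
\end{cor}

\begin{proof}
Explore the hole of a given row or column, one row or column at a time. If it has more than $s$ members, then the first $s$ steps inspect at most $sn$ entries and find at least $s$ unknown ones. By the Chernoff bound this has probability $e^{-\Omega(s)}$. Hence $\ell=O(\log n)$ with high probability. Since $u\le n^2$, Theorem \ref{thm:main} gives the second claim.

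Next, go through the first $\lfloor n/2\rfloor$ rows. In each one, pick an unknown entry in a column not used before, if there is one. Whatever happened earlier, a row succeeds with probability at least $1-e^{-\theta/2}$. So with high probability there are $\Omega(n)$ unknown entries in distinct rows and columns, and $O(n)$ unknown entries in all. Lemma \ref{lem:closure} gives the first claim.
\end{proof}

\subsection{Consequences for Algorithms}

\begin{definition}
A \emph{procedure of degree $d$} over $\mathbb R$ or $\mathbb C$ starts from the known entries and a fixed countable set of constants. In each step it performs a field operation, or takes a root of a nonzero polynomial of degree at most $d$ whose coefficients it has already computed. It may branch by any rule. After finitely many steps it outputs a completion made of computed numbers.
\end{definition}

Decomposition and trimming have degree $1$, provided that their free entries are filled with constants or computed numbers. So does anything else built from Gaussian elimination. Real orthonormalization has degree $2$.

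\begin{cor}
Fix a pattern, a procedure of degree $d$, and a prime $p>d$. For all values of the known entries outside a set of measure zero, the output has rank at least $n-B$, with $B$ as in \eqref{eq:B}. On the pattern of Theorem \ref{thm:gap}, the output exceeds the generic completion rank by $\Omega(n/(p\log n))$ for almost all inputs. If exactly the diagonal is unknown, $c^3\ge16n$, and the output has rank at most $n-c$ on a set that is not of measure zero, then $d>c^2/8$.
\end{cor}

\begin{proof}
Let $\F$ be the countable field generated by the constants. Almost every input is algebraically independent over $\F$, and so generates a copy of $K$. The output lies in a tower of extensions of $K$, each of degree at most $d$. The degree of the tower has no prime factor greater than $d$. Now apply Theorems \ref{thm:main}, \ref{thm:gap} and \ref{thm:diag}(c).
\end{proof}

\begin{rem}
Over a finite field $\F_q$, Theorem \ref{thm:main} limits formulas whose degree is small compared with $q$. Suppose that a completion is given by a matrix of polynomials of degree at most $e$ in the known entries, divided by a common denominator. Some minor of that matrix of order at least $n-B$ is a nonzero polynomial. By the Schwartz--Zippel lemma, the formula gives rank below $n-B$ on at most a fraction $ne/q$ of the inputs.
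\end{rem}

\begin{rem}
Three questions are left open. We do not know whether the loss in Theorem \ref{thm:gap} can be raised to $\Omega(n)$. We do not know whether $\df_KM$ is bounded for the unknown diagonal; by Theorem \ref{thm:diag}(b), parity of degrees cannot show this. And our bounds say nothing when a hole meets a constant fraction of the rows, as happens when most entries are unknown.
\end{rem}

\end{document}
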